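\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\title{Proximal Stochastic Newton-type Methods without Majorization:\\ a $\kappa^{3/2}$ Threshold for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PROXTONE method minimizes an average of $n$ smooth convex functions plus a non-smooth convex function. It stores one quadratic model per component and refreshes one model per iteration. Its linear rate was proved for models that lie above the components, which in general excludes true Hessians. We prove a global linear rate for the unmodified method, with history-dependent curvature matrices that need not majorize, as soon as $n\gtrsim\kappa^{3/2}d^{1/2}\log^3n$. Here $\kappa$ is the condition number of the models and $d$ is an effective dimension. One can always take $d=\min\{p,\kappa\}$ in $\R^p$, and $d=1$ for generalized linear models in any dimension. With exact Lipschitz Hessians, the undamped method converges from every starting point and is eventually superlinear. We also show that, in every dimension $p\ge5$, the threshold $\kappa^{3/2}\min\{p,\kappa\}^{1/2}$ is optimal up to logarithmic factors, even for exact Hessians.
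\end{abstract}

\section{Introduction and problem statement}

We study the regularized finite sum
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x):=g(x)+h(x),\qquad g=\frac1n\sum_{i=1}^n g_i,
\end{equation}
with smooth convex losses $g_i$ and a convex regularizer $h$ that may be non-smooth. Logistic regression with an elastic net penalty is a typical example.

Shi's PROXTONE method~\cite{shi} combines the sum-of-functions optimizer~\cite{sfo} with the proximal Newton-type method~\cite{lee}. It replaces each $g_i$ by a quadratic model with a curvature matrix $H^i_k$, minimizes the resulting model of $f$, and rebuilds one random component at the new point. Let $L_i$ be the Lipschitz constant of $\nabla g_i$, and $\mu_h$ the convexity parameter of $h$. The main theorem of~\cite{shi} assumes $L_iI\preceq m_0I\preceq H_k^i\preceq MI$ and gives the contraction factor
\begin{equation}\label{eq:shi}
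1-\frac1n+\frac1n\,\frac{M+\max_iL_i}{2\mu_h+m_0}.
\end{equation}
This is below one only if $2\mu_h>M+\max_iL_i-m_0$. More seriously, a true Hessian satisfies the majorization condition $H_k^i\succeq L_iI$ only if it equals $L_iI$.

For \emph{fixed scalar} curvature, majorization is known to be unnecessary. Finito and MISO converge with curvature of the order of the strong convexity parameter once $n$ exceeds twice the condition number~\cite{finito,mairal}; see~\cite{catalyst,qian} for extensions. For \emph{exact Hessians}, the unit-step guarantees that we know in the literature are local. Rodomanov and Kropotov~\cite{nim} prove local superlinear convergence of the cyclic version, and obtain a global linear rate by shortening the step. Kovalev, Mishchenko and Richt\'arik~\cite{sn} analyze the randomized version with $h=0$. They obtain the factor $1-3/(4n)$ within distance $\mu/K$ of the solution, for $\mu$-strongly convex components with $K$-Lipschitz Hessians. The incremental Newton method of~\cite{gop} also relies on a step size rule. Near-optimal second-order oracle complexities were recently obtained in~\cite{tk,zhang}, by different methods that use regularization, acceleration and full passes over the data. They do not address the stability of the plain iteration.

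We determine, up to logarithms, how many components make the plain iteration globally stable. With $\kappa$ and $d$ as defined below, the answer is
\[
n\approx\kappa^{3/2}d^{1/2}.
\]
Above this threshold PROXTONE converges linearly from every starting point, without majorization, damping or a line search. For generalized linear models the condition does not involve the dimension. Below the threshold the mean squared error can grow exponentially. In particular, the condition $n\gtrsim\kappa$ of Finito does not survive a varying metric, even in dimension five.

Section~\ref{sec:method} recalls the method, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection{Notations and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^THv$, and $H_k=\frac1n\sum_iH_k^i$. The following are assumed along every run.
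\begin{itemize}
\item[(A1)] Each $g_i$ is convex on $\R^p$ with an $L$-Lipschitz gradient. The function $h$ is proper, closed and convex, with convexity parameter $\mu_h\ge0$. The minimum $f^*$ is attained at $x^*$.
\item[(A2)] There are fixed matrices $\Sigma_i$ and a number $0<m\le L$ such that
\[
0\preceq H_k^i\preceq\Sigma_i\preceq LI,\qquad P_k:=H_k+\mu_hI\succeq mI .
\]
\item[(A3)] For some $\gamma\in(0,1]$, we have $f(y)-f^*\ge\frac\gamma2\|y-x^*\|_{P_k}^2$ for all $y$ and $k$.
\end{itemize}
If $f$ has convexity parameter $\mu>0$, then (A3) holds with $\gamma=\mu/(L+\mu)$. It holds with $\gamma$ of order one if the $P_k$ are good preconditioners. We put
\[
\kappa=\frac Lm,\qquad \Sigma=\frac1n\sum_i\Sigma_i,\qquad
d=\min\Bigl\{\kappa,\ \max\Bigl\{1,\frac{\tr\Sigma}{L}\Bigr\}\Bigr\},\qquad
\ell=\lceil\log(n+2)\rceil .
\]
The choice $\Sigma_i=LI$ is always allowed and gives $d=\min\{p,\kappa\}$. In a generalized linear model, $g_i(x)=\phi_i(a_i^Tx)$ and $H_k^i$ is a multiple of $a_ia_i^T$. Then $\Sigma_i=La_ia_i^T/\|a_i\|^2$ gives $d=1$.

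We use the standard inequality~\cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\|\nabla g_i(y)-\nabla g_i(z)\|^2\le2L\bigl[g_i(y)-g_i(z)-\nabla g_i(z)^T(y-z)\bigr].
\end{equation}

\section{The PROXTONE method}\label{sec:method}

We use the form given in Algorithm 2 of~\cite{shi}. At iteration $k$ a table holds points $z_i^k$ and matrices $H_k^i$. They define
\[
g_i^k(y)=g_i(z_i^k)+\nabla g_i(z_i^k)^T(y-z_i^k)+\tfrac12\|y-z_i^k\|^2_{H_k^i},\qquad G^k=\frac1n\sum_ig_i^k .
\]

\begin{quote}
\textbf{Algorithm 1 (PROXTONE).} Choose $x^0\in\dom h$ and matrices $H_0^i$. Set $z_i^0=x^0$ for all $i$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $x^{k+1}=\arg\min_y\,[G^k(y)+h(y)]$.
\item Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item Set $z_j^{k+1}=x^{k+1}$ and choose $H_{k+1}^j$. Keep the rest of the table.
\end{enumerate}
\end{quote}
The matrix $H_{k+1}^j$ may depend on $j$ and on the whole past.

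To see why a large $n$ helps, let $e_j=\nabla g_j(x^{k+1})-\nabla g_j^k(x^{k+1})$. When $h=0$,
\[
x^{k+2}=x^{k+1}-\tfrac1nH_{k+1}^{-1}e_j,\qquad \tfrac1n\textstyle\sum_je_j=\nabla f(x^{k+1}).
\]
A full step on the model is thus a stochastic step of size $1/n$ on $f$. The difficulty is that the metric can react to the noise. After a random step uphill, it can stiffen in that direction and keep the iterate from returning. Our upper bound limits how often this can happen, and our lower bound makes it happen repeatedly.

\section{Convergence Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, if (A1)--(A3) hold and
\begin{equation}\label{eq:big}
n\ge C_0\,\kappa^{3/2}d^{1/2}\ell^3,
\end{equation}
then for every $x^0\in\dom h$ and every $k\ge0$,
\[
\E[f(x^{k+1})]-f^*\le mn^2\Bigl(1-\frac\lambda n\Bigr)^k\|x^0-x^*\|^2,
\qquad \lambda=\min\Bigl\{\frac\gamma{28},\frac1{8\ell}\Bigr\}.
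\]
\end{theorem}

The proof uses an envelope of $f$ as a Lyapunov function, an idea familiar from Davis and Drusvyatskiy~\cite{dd}. Our envelope has a non-quadratic penalty, which controls the largest possible step as well as its variance. Changes of metric are charged to $\tr(\Sigma P_k^{-1})$, in the spirit of the matrix potentials of online Newton methods~\cite{hak}.

Three remarks are in order.
\begin{itemize}
\item In~\cite{shi} the curvature must be at least $\max_iL_i$. Here it suffices that $m\gtrsim Ld^{1/3}n^{-2/3}\ell^2$, and $h$ need not be strongly convex.
\item By Markov's inequality, $f(x^{k+1})-f^*\le\epsilon$ with probability at least $1-\delta$ once $k\ge\frac n\lambda\log\frac{mn^2\|x^0-x^*\|^2}{\epsilon\delta}$.
\item The order $\gamma/n$ cannot be improved. For $g_i=\gamma Lx^2/2$, $h=0$ and $H_k^i=L$, one has $\E x^{k+1}=(1-\gamma)(1-\gamma/n)^kx^0$.
\end{itemize}

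For majorizing models no condition on $n$ is needed. The next statement follows from a routine majorization argument of the kind used in~\cite{mairal}. We record it to cover the setting of~\eqref{eq:shi} for small $n$ too.

\begin{proposition}\label{prop:maj}
Assume (A1), let $L_iI\preceq H_k^i\preceq MI$, and let $f$ be $\mu$-strongly convex with $\mu>0$. Then
$\E[f(x^{k+1})]-f^*\le\frac M2\bigl(1-\frac{\mu}{n(M+\mu)}\bigr)^k\|x^0-x^*\|^2$.
\end{proposition}

We turn to convergence in the solution with exact Hessians. The local estimate used here is that of~\cite{nim,sn}. What Theorem~\ref{thm:main} adds is that the method reaches the local region on its own.

\begin{theorem}\label{thm:newton}
Assume (A1), with $g_i\in C^2$, $0\preceq\mu_gI\preceq\nabla^2g_i\preceq\Sigma_i\preceq LI$ and $0<\mu:=\mu_g+\mu_h\le L$. Let $H_k^i=\nabla^2g_i(z_i^k)$ and $R=\|x^0-x^*\|$. If \eqref{eq:big} holds with $\kappa=L/\mu$, then
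\[
\E\|x^{k+1}-x^*\|^2\le2n^2(1-\lambda/n)^kR^2,\qquad \lambda=\min\{1/(56\kappa),\,1/(8\ell)\}.
\]
Suppose also that the Hessians are $K$-Lipschitz. Let $\delta\in(0,1)$ and let $s\ge1$ be an integer. With probability at least $1-\delta$,
\[
\|x^{k+1}-x^*\|\le\frac{2\mu}K\,2^{-2^s}\quad\text{for all}\quad
k\ge k_0+s\Bigl\lceil n\log\frac{2ns}\delta\Bigr\rceil,
\]
where $k_0=\bigl\lceil\frac n\lambda\log\bigl(1+\frac{4n^3K^2R^2}{\lambda\mu^2\delta}\bigr)\bigr\rceil$.
\end{theorem}

For logistic regression with a ridge or elastic net penalty in $h$, the hypothesis is $n\ge C_0\kappa^{3/2}\ell^3$, whatever the number of features.

Finally, the powers of $\kappa$ and $d$ in \eqref{eq:big} are optimal.

\begin{theorem}\label{thm:lower}
There are absolute constants $n_0$ and $C_1$ with the following property. Let $p\ge5$, $n\ge n_0$ and
$n\,\ell^{C_1}\le\kappa^{3/2}\min\{p,\kappa\}^{1/2}$.
\begin{enumerate}
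\item[(i)] There are a problem in $\R^p$, a point $x^0\ne x^*$ and a rule for choosing diagonal matrices, satisfying (A1)--(A3) with $m=1$ and $L=\kappa$, such that for all $k\ge1$,
\begin{equation}\label{eq:growth}
\E\|x^k-x^*\|^2\ge\tfrac1{250}\,4^{k/(n\ell^2)}\,\|x^0-x^*\|^2 .
\end{equation}
\item[(ii)] For every $k\ge1$ there are $g_i\in C^\infty(\R^p)$ with Lipschitz Hessians and $I\preceq\nabla^2g_i\preceq\kappa I$, and a point $x^0\ne x^*$, such that \eqref{eq:growth} holds for $h=0$ and exact Hessians.
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:concl}

Majorization in PROXTONE can be replaced by a condition on the sample size, and in $\R^p$ with $p\ge5$ the critical size is $\kappa^{3/2}\min\{p,\kappa\}^{1/2}$ up to logarithms. This is a result on the stability of the undamped iteration. For small $\gamma$, its global rate is slower than that of the best first-order methods.

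Some gaps remain. We have not optimized constants, and the power of the logarithm in Theorem~\ref{thm:lower} is large. That theorem gives growth in mean square rather than almost surely, and in part (ii) the instance depends on the horizon. We also do not know whether the exponent $3/2$ is necessary for generalized linear models with exact Hessians.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}

Dividing $f$ and the matrices by $m$, we may assume $m=1$ and $L=\kappa$. Let $c_0$ be a small absolute constant and put
\[
C_0=c_0^{-3},\qquad \eps=c_0/\ell,\qquad \Lambda=\kappa d/\eps^2,\qquad \eta=\gamma/14 .
\]
Then \eqref{eq:big} reads
\begin{equation}\label{eq:small}
\kappa\sqrt\Lambda\le\eps^2n .
\end{equation}
The letter $C$ denotes absolute constants that do not depend on $c_0$.

Fix $k$, drop it from the notation, and write $x=x^{k+1}$. A superscript $+$ marks a quantity after the table is updated. Until Step 6, $\E$ is conditional on the past before $j$ is drawn. Let $H'=H^j_{k+1}$ and $\bar H=\E H'\preceq\Sigma$. Let $r\le\kappa$ be the largest eigenvalue of $P^{-1}\bar H$, so that $\bar H\preceq rP$.

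\paragraph{The Lyapunov function.} For $y\in\dom h$ define
\begin{align*}
A_i(y)&=\tfrac1n\bigl[g_i(y)-g_i(z_i)-\nabla g_i(z_i)^T(y-z_i)\bigr],&
B_i(y)&=\tfrac1{2n}\|y-z_i\|_{H^i}^2,\\
W(y)&=(G+h)(y)-(G+h)(x),& q_i(y)&=\|y-z_i\|^2 .
\end{align*}
Put $A=\sum_iA_i$, $B=\sum_iB_i$, $X_i=A_i+B_i$ and $X=A+B$. All these functions are convex and nonnegative. Let
\[
N=\Bigl((\Lambda W)^\ell+X^\ell+\sum_iq_i^\ell\Bigr)^{1/\ell},\qquad
Z(y)=W(x^*)-\tfrac12\|y-x^*\|_P^2 .
\]
Let $T=\tr(\Sigma P^{-1})$ if $d<\kappa$, and $T=0$ if $d=\kappa$. In both cases $T\le\kappa d$. Put $\omega=\eps+bT/\Lambda$, where $b$ is an absolute constant fixed in Step 5. We take $c_0\le1/b$, so that $\eps\le\omega\le2\eps$. Steps 1--4 use no other property of $b$. Define
\[
\psi(y)=f(y)-f^*+\omega N(y)+\eta Z(y),\qquad \Psi=\min_y\psi(y).
\]

Functions written without an argument are evaluated at $y$. Put $\Delta=f(y)-f^*$, $S=\sqrt{\Delta/\gamma}$ and $U=f(x)-f(y)$. The point $x$ minimizes $G+h$, and $G+h-\frac12\|\cdot\|_P^2$ is convex. Together with (A3) and $\Lambda W\le N$, this gives
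\begin{equation}\label{eq:basic}
\|y-x\|^2\le\|y-x\|_P^2\le2W,\qquad \kappa W\le\eps^2N,\qquad
\|y-x^*\|_P\|y-x\|_P\le2S\sqrt W .
\end{equation}
Since $G+h=f-A+B$,
\begin{equation}\label{eq:ident}
A(x)-A=U+W+B(x)-B .
\end{equation}
Also $Z\ge\frac12\|x-x^*\|_P^2-\frac12\|y-x^*\|_P^2\ge(x^*-y)^TP(y-x)$. As $2\eta S\sqrt W\le(\Delta+W)/14$, we get
\begin{equation}\label{eq:pos}
Z\ge-2S\sqrt W,\qquad \psi\ge\tfrac12(\Delta+\eps N).
\end{equation}
Thus $\psi$ is coercive and lower semicontinuous, and its minimum is attained. From now on $y$ is a minimizer. We shall prove
\begin{equation}\label{eq:goal}
\E\psi^+(y)\le(1-\lambda/n)\,\psi(y).
\end{equation}
If $N=0$, then $y=x=z_i$ for all $i$, so $x=x^*$ and both sides vanish. We assume $N>0$.

\paragraph{Step 1: the change of the model.}
Recall that $e_j=\nabla g_j(x)-\nabla g_j(z_j)-H^j(x-z_j)$. Replacing $x$ by $y$ changes this vector by at most $2\kappa\|x-y\|$. Hence \eqref{eq:coco} and \eqref{eq:basic} give
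\begin{equation}\label{eq:noise}
\|e_j\|\le2\kappa(\sqrt{q_j}+\sqrt{2W})\le4\kappa\sqrt N,\qquad
\E\|e_j\|^2\le6\kappa X+24\kappa^2W\le30\kappa N .
\end{equation}
Expanding the quadratic $G^+-G$ at $x$ shows that, for every $v\in\dom h$,
\begin{equation}\label{eq:dW}
W^+(v)-W(v)=\tfrac1ne_j^T(v-x)+\tfrac1{2n}(v-x)^T(H'-H^j)(v-x)+W^+(x).
\end{equation}
The function $G^++h$ is $1$-strongly convex and has the subgradient $e_j/n$ at $x$. Therefore $0\le W^+(x)\le\|e_j\|^2/(2n^2)$. Moreover $\E e_j=\nabla g(x)-\nabla G(x)\in\partial f(x)$, so
\begin{equation}\label{eq:EW}
n\E(W^+-W)\le-U+rW+15\kappa N/n .
\end{equation}
Put $w=\Lambda W/N\in[0,1]$ and $\xi=\Lambda(W^+-W)/N$. Bounding the three terms of \eqref{eq:dW} by \eqref{eq:small}, \eqref{eq:basic} and \eqref{eq:noise} gives
$|W^+-W|\le\frac1n\sqrt{N/\Lambda}\,(3\|e_j\|+\sqrt{\kappa N})$. Thus
\begin{equation}\label{eq:xi}
|\xi|\le13\eps^2,\qquad \E\xi^2\le C\Lambda\kappa/n^2 .
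\end{equation}

\paragraph{Step 2: the change of $N$.}
The new value of $q_j$ is $\|y-x\|^2\le2\eps^2N\le e^{-2}N$. Hence
\[
n\E\sum_i\bigl[(q_i^+)^\ell-q_i^\ell\bigr]\le-\sum_iq_i^\ell+N^\ell/n .
\]
Next, $X^+=X-X_j+X'$ with $0\le X'\le\kappa\|y-x\|^2/n\le2\eps^2N/n$. So $(X^+)^\ell\le X^{\ell-1}(X-X_j)+2\ell N^{\ell-1}X'$, and
\[
n\E\bigl[(X^+)^\ell-X^\ell\bigr]\le-X^\ell+4\ell\eps^2N^\ell .
\]
Adding these bounds gives
\[
n\E\bigl[(N^+/N)^\ell-1\bigr]\le-\tfrac34+w^\ell+n\E\bigl[(w+\xi)^\ell-w^\ell\bigr].
\]
If $w<e^{-3}$, then $w^\ell$ and $(w+\xi)^\ell$ are at most $n^{-2}$. If $w\ge e^{-3}$, then Taylor's formula and \eqref{eq:xi} give $(w+\xi)^\ell-w^\ell\le\ell w^{\ell-1}(\xi+C\ell\xi^2)$. In the second case we also have $N\le e^3\Lambda W$, so $\ell\kappa N/n\le C\eps\sqrt{NW}$ by \eqref{eq:small}.

By concavity, $N^+-N\le\frac N\ell[(N^+/N)^\ell-1]$. Using \eqref{eq:EW}, \eqref{eq:xi} and $w^\ell=w^{\ell-1}\Lambda W/N$, we obtain
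\begin{equation}\label{eq:dN}
\omega\,n\E(N^+-N)\le-\frac{\eps N}{2\ell}
+\mathbf 1_{\{w\ge e^{-3}\}}\,c\,\bigl[-U+(r+1)W+C\eps\sqrt{NW}\bigr],
\qquad c:=\omega\Lambda w^{\ell-1}.
\end{equation}

We also need two pathwise bounds:
\begin{equation}\label{eq:path}
N^+\le2N\ \text{ for every $j$},\qquad N^+\ge N/6\ \text{ for all but at most one $j$}.
\end{equation}
The first holds because at most three entries of $(\Lambda W,X,q_1,\dots,q_n)$ increase, each by at most $13\eps^2N$. For the second, the largest entry is at least $N/e$. If it is $\Lambda W$, use \eqref{eq:xi}. If it is $X$, note that at most one $j$ has $X_j>X/2$. If it is $q_i$, it changes only when $j=i$.

\paragraph{Step 3: optimality of $y$.}
Let $y_t=y+t(x-y)$. By convexity,
\[
f(y_t)\le f(y)+tU,\qquad W(y_t)\le(1-t)W,\qquad X(y_t)\le X+t(X(x)-X).
\]
Minkowski's inequality gives $B(x)\le(\sqrt B+\sqrt W)^2$. With \eqref{eq:ident}, this yields $X(x)-X\le U+7\sqrt{NW}$. At $t=0$ the derivatives of $q_i(y_t)$ and $Z(y_t)$ are at most $2\sqrt{2NW}$ and $2S\sqrt W$, respectively.

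The norm $N$ is increasing in its entries. Its partial derivatives in $\Lambda W$, $X$ and $q_i$ are $w^{\ell-1}$, $\alpha:=(X/N)^{\ell-1}\le1$ and $(q_i/N)^{\ell-1}$. The last of these sum to at most $n^{1/\ell}\le e$ by H\"older's inequality. Since $\psi(y_t)\ge\psi(y)$, letting $t\downarrow0$ gives
\[
0\le(1+\omega\alpha)U-cW+C\eps\sqrt{NW}+2\eta S\sqrt W .
\]
As $1\le1+\omega\alpha\le2$,
\begin{equation}\label{eq:U}
U\ge\tfrac12cW-C\eps\sqrt{NW}-2\eta S\sqrt W .
\end{equation}
So the expression multiplying the indicator in \eqref{eq:dN} is at most
\[
-\tfrac12c^2W+c\sqrt W\,\Theta\le\tfrac12\Theta^2,\qquad
\Theta=C\eps\sqrt N+2\eta S+(r+1)\sqrt W .
\]
Therefore
\begin{equation}\label{eq:dN2}
\omega\,n\E(N^+-N)\le-\frac{\eps N}{2\ell}+6\eta^2S^2+C(r^2+1)W+C\eps^2N .
\end{equation}

\paragraph{Step 4: the change of $Z$.}
Since $g$ is convex and $G$ is quadratic,
\[
(\E e_j)^T(x^*-x)\le f^*-f(x)-W(x^*)+\tfrac12\|x^*-x\|_H^2 .
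\]
Apply \eqref{eq:dW} with $v=x^*$, and use $n\E(P^+-P)=\bar H-H$ and $H\preceq P$. This gives
\begin{align*}
n\E(Z^+-Z)&\le-\Delta-U-Z+\tfrac12\|x^*-x\|_{\bar H}^2-\tfrac12\|x^*-y\|_{\bar H}^2+15\kappa N/n\\
&\le-\Delta-U-Z+r(2S\sqrt W+W)+15\eps^2N .
\end{align*}
Bound $-U$ by \eqref{eq:U}, and use $-Z\le-\lambda Z+2S\sqrt W$ from \eqref{eq:pos}. Since $2\eta(r+2)S\sqrt W\le\eta^2S^2+(r+2)^2W$, we find
\begin{equation}\label{eq:dZ}
\eta\,n\E(Z^+-Z)\le-\eta\Delta-\lambda\eta Z+\eta^2S^2+C(r^2+1)W+C\eps^2N .
\end{equation}
Now add \eqref{eq:dN2} and \eqref{eq:dZ}, using $7\eta^2S^2=\eta\Delta/2$ and $W\le N/\Lambda$. For an absolute constant $C_*$,
\begin{equation}\label{eq:sum}
n\E\bigl[\omega(N^+-N)+\eta(Z^+-Z)\bigr]\le
-\frac\eta2\Delta-\lambda\eta Z-\frac{\eps N}{2\ell}+C_*\Bigl(\eps^2+\frac{r^2}\Lambda\Bigr)N .
\end{equation}

\paragraph{Step 5: the change of metric.}
Set $b=12C_*$. We claim that
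\begin{equation}\label{eq:metric}
C_*r^2N/\Lambda+n\E[(\omega^+-\omega)N^+]\le5b\eps^2N .
\end{equation}
If $d=\kappa$, this holds because $\omega^+=\omega$ and $r^2\le\kappa d=\eps^2\Lambda$.

Let $d<\kappa$. Put $F'=\frac1nP^{-1/2}H'P^{-1/2}$ and $F=\frac1nP^{-1/2}H^jP^{-1/2}$. Both are positive semidefinite with norm at most $\kappa/n\le1/8$. Hence
\[
(I+F'-F)^{-1}\preceq I-F'+F+2(F'-F)^2\preceq I-F'+F+4(F'^2+F^2)\preceq I-\tfrac12F'+2F .
\]
It follows that $T^+-T\le t_1-t_2$, where
\[
t_1=\tfrac2n\tr(\Sigma P^{-1}H^jP^{-1})\ge0,\qquad
t_2=\tfrac1{2n}\tr(\Sigma P^{-1}H'P^{-1})\in[0,T].
\]
We have $n\E t_1\le2T$. Since $\Sigma\succeq\bar H$, we also have $n\E t_2\ge\frac12\tr(\bar HP^{-1}\bar HP^{-1})\ge r^2/2$. By \eqref{eq:path},
\[
n\E[(T^+-T)N^+]\le4TN-\tfrac N6\bigl(\tfrac12r^2-T\bigr)\le\bigl(5\kappa d-\tfrac1{12}r^2\bigr)N .
\]
Multiplying by $b/\Lambda$ proves \eqref{eq:metric}.

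Take $c_0$ so small that $(C_*+5b)\eps\le1/(4\ell)$. Then \eqref{eq:sum} and \eqref{eq:metric} give
\[
n\E[\psi^+(y)-\psi(y)]\le-\frac\eta2\Delta-\lambda\eta Z-\frac{\eps N}{4\ell}\le-\lambda\psi(y),
\]
which is \eqref{eq:goal}.

\paragraph{Step 6: conclusion.}
Since $\Psi^+\le\psi^+(y)$, we have $\E\Psi_k\le(1-\lambda/n)^k\Psi_0$. The function $A$ is nonnegative with a $\kappa$-Lipschitz gradient. So $\|\nabla A\|^2\le2\kappa A$ and $A(x)-A\le A+\kappa\|x-y\|^2$. By \eqref{eq:ident}, $U\le X+2\kappa W\le3N$. With \eqref{eq:pos},
\[
f(x)-f^*=\Delta+U\le6\Psi/\eps .
\]
At $k=0$ let $R=\|x^0-x^*\|$. The vector $\nabla G^0(x^*)-\nabla g(x^*)$ is a subgradient of $G^0+h$ at $x^*$, of norm at most $2\kappa R$. Hence $W(x^*)\le2\kappa^2R^2$. Also $X(x^*)\le\kappa R^2$ and $q_i(x^*)=R^2$. Thus $N(x^*)\le3\Lambda\kappa^2R^2\le3\eps^4n^2R^2$. Finally $\Psi_0\le\psi(x^*)\le3\eps N(x^*)$, so $6\Psi_0/\eps\le n^2R^2$. \qed

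\section{Proofs of Proposition~\ref{prop:maj} and Theorem~\ref{thm:newton}}

\begin{proof}[Proof of Proposition~\ref{prop:maj}]
Here $G^k\ge g$. Write $x=x^{k+1}$, $V_k=(G^k+h)(x)-f^*$ and $\sigma=(G^k-g)(x)\ge0$. Evaluating the next model at $x$ gives $\E[V_{k+1}\mid\text{past}]\le V_k-\sigma/n$.

Let $v=\nabla g(x)-\nabla G^k(x)\in\partial f(x)$. By convexity of $g$, we have $0\le(G^k-g)(x+v/M)\le\sigma-\|v\|^2/(2M)$. Hence $f(x)-f^*\le\|v\|^2/(2\mu)\le M\sigma/\mu$, and $V_k\le(1+M/\mu)\sigma$. The claim follows because $f(x)-f^*\le V_k$ and $V_0\le\frac M2\|x^0-x^*\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
For the first claim, apply Theorem~\ref{thm:main} with $m=\mu$ and $\gamma=1/(2\kappa)$, and use strong convexity. Summing Markov's inequality over $k\ge k_0$ then shows that, with probability at least $1-\delta/2$, we have $\|x^{k+1}-x^*\|\le\mu/K$ for all $k\ge k_0$.

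Consider $s$ consecutive windows of $\lceil n\log(2ns/\delta)\rceil$ iterations, starting at $k_0$. With probability at least $1-\delta/2$, every index is drawn in every window. Since $G^k+h$ is $\mu$-strongly convex,
\[
\|x^{k+1}-x^*\|\le\frac1\mu\|\nabla G^k(x^*)-\nabla g(x^*)\|\le\frac K{2\mu}\max_i\|z_i^k-x^*\|^2 .
\]
So the bound on $\frac K{2\mu}\|x^{k+1}-x^*\|$, initially $1/2$, is squared after each window.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Asymptotic notation refers to $n\to\infty$, uniformly in the other parameters. Take $C_1=250$, and put $D=\min\{p-4,\lfloor\sqrt n\,\ell^{-150}\rfloor\}$ and $\kappa'=(n^2\ell^{120}/D)^{1/3}$. The hypothesis gives $\kappa^3\ge n^2\ell^{500}/p$ and $\kappa^3\ge n^{3/2}\ell^{375}$, so $\kappa'=o(\kappa)$. We build the instance with $\kappa'$, which we call $\kappa$ from now on. Then
\begin{equation}\label{eq:range}
D\kappa\,\ell^{60}\le n,\qquad n^2\ell^{120}=\kappa^3D,\qquad \kappa\ge\sqrt n .
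\end{equation}

\paragraph{The instance.}
Write $x=(u,y)\in\R^D\times\R^3$. The remaining coordinates stay at zero. Put
\[
(B_1,B_2,B_3)=(1,\ell^2,\ell^3),\qquad a=\frac\kappa{\ell^3},\qquad b=\frac\kappa{10},\qquad
\beta=\frac{\ell^{15}n}{abD},
\]
and define the linear forms $s=y_1-2y_2+y_3$ and $\theta=\beta\sum_rB_ry_r$. Fix disjoint sets $J_1,\dots,J_D$ of $\ell^{10}$ indices each. Let $h=\frac12\|x\|^2$ and
\[
g_i(x)=\frac a2\sum_{c=1}^D(u_c-\theta)_+^2+\frac b2\sum_{c=1}^D\mathbf 1_{\{i\in J_c\}}(s-u_c)_+^2 .
\]
These functions are convex, and $x^*=0$. By \eqref{eq:range}, $D\beta^2\ell^6=o(1)$, so $\nabla g_i$ is Lipschitz with constant $2a+7b\le\kappa$. Assumption (A3) holds by strong convexity.

The run will proceed in cycles. When $s$ turns positive, a draw from $J_c$ pushes $u_c$ up, and large curvature then holds it there. The held coordinates drive $y$ to a much larger scale. This makes $s$ negative for long enough to reset $u$.

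All matrices are diagonal, and the entry of $y_r$ is always $B_r-1$. Let $t$ be the number of iterations since the start of the current cycle, divided by $n$. The entry of $u_c$ in a new matrix is $0$ if $u_c\le0$. Otherwise it is
\[
\kappa\quad\text{for }t<2,\qquad\qquad \min\{\kappa,\ a(u_c-\theta)_+/u_c\}\quad\text{for }t\ge2 .
\]
The next cycle starts at the first iterate with $t>10\ell$ and $s\ge0$.

Put $\Phi=a\beta\sum_c(u_c-\theta)_+$. Put $\pi_i=b(s-u_c)_+$ for $i\in J_c$, and $\pi_i=0$ for the other indices. Let $H_c^i$ be the stored entry of $u_c$, and let $\sigma=(1,-2,1)$. The minimizer of the model is
\begin{align}
u_c&=\frac{\sum_i\bigl[H^i_cu_c-a(u_c-\theta)_+\bigr](z_i)+\sum_{i\in J_c}\pi_i(z_i)}{n+\sum_iH_c^i},\label{eq:u}\\
y_r&=\frac1n\sum_i\bigl[(1-B_r^{-1})y_r+\Phi-\sigma_rB_r^{-1}\pi_i\bigr](z_i).\label{eq:y}
\end{align}

Call the table \emph{clean} if every stored point has $u=0$, $s\le0$ and $\theta\ge0$, and all $H_c^i$ vanish. The minimizer then has $u=0$ and $y_1=0$. A cycle has a \emph{proper start of size $V>0$} if the table is clean, all stored points have $|y_r|\le2V$, and the current minimizer has $y_3=V$ and $0\le s\le V/\sqrt n$.

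Take $x^0$ with $u=0$ and $y=(0,\frac{B_2}{B_2-1},\frac{2B_3}{B_3-1})$. Then $x^1$ has $y=(0,1,2)$. We start the first cycle there, with size $2$.

\medskip\noindent\textbf{Claim.} \emph{Given a proper start of size $V$, the following holds with probability $1-o(1)$. The cycle lasts between $n\ell^2/2$ and $n\ell^2$ iterations, $y_3\ge V/2$ throughout, and the next cycle has a proper start of size at least $4V$.}

\paragraph{Step 1: the coordinates $y$.}
Stop the process when the cycle ends, when $t=\ell^2$, or when one of the bounds
\begin{equation}\label{eq:apriori}
|y_r|\le\ell^{27}V,\qquad \Phi\le\ell^{27}V,\qquad\theta\ge0
\end{equation}
first fails. Up to and including that time, induction in \eqref{eq:u} gives
\begin{equation}\label{eq:ubound}
0\le u_c\le\tfrac bn\,\nu_c\,s_{\max}.
\end{equation}
Here $\nu_c$ counts the distinct indices of $J_c$ drawn so far in the cycle, and $s_{\max}$ is the running maximum of $s_+$ in the cycle.

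One iteration replaces one uniformly chosen summand of \eqref{eq:y}. So the increment of $y_r$ is $\frac1n(\Phi-y_r/B_r)$ plus two errors. The first is a martingale difference of size $O(\ell^{27}V/n)$. The second comes from the $\pi_i$. Only $D\ell^{10}$ of them can be nonzero, so its conditional mean absolute value is $O(\ell^{37}\kappa DV/n^2)$.

There are at most $n\ell^2$ iterations. By Doob's inequality, Markov's inequality and \eqref{eq:range}, with probability $1-o(1)$ all partial sums of the errors are at most $\mathcal E:=\ell^{-14}V$ in absolute value. We work on this event and regard $\Phi$ as a step function of $t$. Summation by parts gives, up to and including the stopping time,
\begin{align}
y_r(t)&=y_r(0)e^{-t/B_r}+\int_0^te^{-(t-\tau)/B_r}\Phi(\tau)\,d\tau+O(\mathcal E),\label{eq:fluid}\\
s(t)&=V\bigl(e^{-t/B_3}-e^{-t/B_2}\bigr)+\int_0^t\chi(t-\tau)\Phi(\tau)\,d\tau+O(\mathcal E),\label{eq:s}
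\end{align}
where $\chi(t)=e^{-t}-2e^{-t/B_2}+e^{-t/B_3}$. Replacing the discrete kernels by exponentials costs only $O(\ell^{29}V/n)$.

For $0\le t\le10\ell$ we have $-t\le\chi(t)\le-\frac12\min\{t,1\}$. On this interval, therefore,
\begin{equation}\label{eq:supper}
s(t)\le Vt/\ell^2+O(\mathcal E)\le V .
\end{equation}
By \eqref{eq:fluid}, $y_3\ge V/2$ and $y_1,y_2\ge-O(\mathcal E)$ up to the stopping time, so $\theta\ge0$. For $t\le10\ell$, \eqref{eq:ubound} gives $\Phi\le\ell^{25}V$, and then \eqref{eq:fluid} gives $|y_r|=O(\ell^{26}V)$. Thus \eqref{eq:apriori} does not fail for $t\le10\ell$.

\paragraph{Step 2: the pushes.}
With probability $1-o(1)$, at most $D\ell^2$ draws fall in $\bigcup_cJ_c$ during $t\le\ell^{-9}$, since the mean is $O(D\ell)$. Then \eqref{eq:ubound} and \eqref{eq:supper} give $\Phi\le2\ell^6V$ on this interval. By \eqref{eq:s},
\[
s(t)\ge(1-o(1))Vt/\ell^2-\ell^6Vt^2-O(\mathcal E)\ge\tfrac12\ell^{-13}V
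\qquad\text{for }\ell^{-11}\le t\le\ell^{-9}.
\]
The first draw from $J_c$ falls in $[\ell^{-11},\ell^{-9}]$ with probability $1-O(1/\ell)$. In that case, by \eqref{eq:u}, it moves $u_c$ from $0$ to a value $\rho_c=bs/n\ge\rho:=bV/(2n\ell^{13})$.

\paragraph{Step 3: holding $u$.}
With probability $1-O(1/\ell)$, the index responsible for this push is not drawn again before $t=1/\ell$. Suppose so. Let $\mathcal I_i$ be the set of distinct indices among the next $i$ draws, and let $\xi_i=(1-u_c/\rho_c)_+$ after these draws. Then $\xi_0=0$, $u_c$ stays positive, and the stored entry of $u_c$ is $\kappa$ on $\mathcal I_i$ and $0$ elsewhere. Formula \eqref{eq:u} gives
\[
\xi_i\le\frac a\kappa+\frac1{|\mathcal I_i|}\sum_{i'}\xi_{i'},
\]
where the sum is over the $|\mathcal I_i|$ distinct times $i'<i$ whose iterates are still stored.

Let $S_i=\sum_{i'=1}^i1/|\mathcal I_{i'}|$. We have $S_i-S_{i'}\ge(i-i')/|\mathcal I_i|$, and the mean of $i-i'$ over the stored times is at least $|\mathcal I_i|/2$. Induction therefore gives $\xi_i\le2aS_i/\kappa=2S_i/\ell^3$. The expected time during which $|\mathcal I_i|$ has a given value at most $n/2$ is at most $2$. So $\E S_{\lceil n/\ell\rceil}=O(\ell)$, and $S_{\lceil n/\ell\rceil}\le\ell^2$ with probability $1-O(1/\ell)$.

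The three conditions imposed on coordinate $c$ depend only on the draws, and each fails with probability $O(1/\ell)$. By Markov's inequality, with probability $1-o(1)$ at least $D/2$ coordinates satisfy $u_c\ge\rho/2$ throughout $2\ell^{-9}\le t\le1/\ell$. By \eqref{eq:range} and \eqref{eq:apriori}, $\theta\le3\beta\ell^{30}V\le\rho/4$. Hence $\Phi\ge a\beta D\rho/8=\ell^2V/16$ on this interval, and
\[
\int_0^{1/\ell}\Phi\ge\ell V/20 .
\]

\paragraph{Step 4: the reset.}
By the last bound and \eqref{eq:s}, we have $s<0$ for $2\le t\le10\ell$. A point stored during this period contributes zero to the numerator of \eqref{eq:u}, by the choice of its matrix. With probability $1-o(1)$, every index is drawn in each of the intervals $[2,3\ell)$ and $[3\ell,6\ell)$. After the first we have $u=0$, and after the second the table is clean. It stays clean, with $\Phi=0$, until the cycle ends.

Put $\Omega=\int_0^{3\ell}\Phi$, so that $\ell V/20\le\Omega\le3\ell^{26}V$. For $t\ge10\ell$, up to the stopping time, we have $y_1=0$, and \eqref{eq:fluid} gives
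\[
y_2=(1+o(1))\,\Omega e^{-t/\ell^2},\qquad y_3=(1+o(1))\,\Omega .
\]
Thus \eqref{eq:apriori} never fails, and the cycle ends at $t=(\log2+o(1))\ell^2$ with $V':=y_3=(1+o(1))\Omega\ge4V$. By \eqref{eq:fluid}, all stored points have $|y_r|\le2V'$. The previous iterate had $s<0$, and by \eqref{eq:y} the last step has size $O(V'/n)$. So $0\le s\le V'/\sqrt n$. This proves the Claim.

\paragraph{Proof of (i).}
Let $\tau=k/(n\ell^2)$. With probability at least $2^{-2\tau-1}$, the first $\lfloor2\tau\rfloor+1$ cycles satisfy the Claim. They cover iteration $k$, and at least $\tau-1$ of them are completed by then. So $\|x^k\|\ge4^{\tau-1}$ on this event, and $\E\|x^k\|^2\ge4^\tau/32$. Since $\|x^0\|^2\le6$, \eqref{eq:growth} follows.

\paragraph{Proof of (ii).}
Fix $k$. The possible runs up to iteration $k$ form a finite tree. We first make its nodes distinct points, using one spare coordinate $\zeta$ on which the $g_i$ do not depend. Start with $\zeta^0=1$, so that $\|x^0\|^2\le7$, and take the matrix entries of $\zeta$ in $[1,2]$. Then $\zeta^1\ne\zeta^0$. Afterwards, drawing $j$ changes $\zeta$ by
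\[
\frac{H^j_\zeta\,(\zeta-\zeta(z_j))}{n+\sum_i(H^i_\zeta)^+},
\]
where $H^j_\zeta$ is the old entry and the denominator contains the updated ones. If the earlier nodes have distinct values of $\zeta$, this is a strictly monotone function of the new entry. We can therefore choose the entries node by node so that all values of $\zeta$ are distinct. Each prescribed matrix is now a function $H^i(z)$ of the index $i$ and the node $z$.

Replace $g_i$, $H^i(z)$ and $h$ by $g_i+\frac12\|\cdot\|^2$, $H^i(z)+I$ and $0$. The iterates do not change, and all curvatures lie in $[1,\kappa+1]$. Mollify each component. Then restore its gradients at the nodes and at the origin by adding linear functions multiplied by fixed bumps with disjoint supports. As the mollification radius tends to zero, the Hessians of these corrections tend to zero uniformly. Call the result $\tilde g_i$.

It remains to set the Hessians at the nodes. Let $\varphi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. At each node $z$, with $E=H^i(z)-\nabla^2\tilde g_i(z)$, add to $\tilde g_i$ the smooth function
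\[
\tfrac12\,\varphi\bigl(\delta\log(\|x-z\|/\delta)\bigr)\,(x-z)^TE(x-z).
\]
For small $\delta$ the supports are disjoint and the gradients at the nodes and at the origin are unchanged. The Hessian at $z$ becomes $H^i(z)$. On the support, the Hessian is $(1-\varphi)\nabla^2\tilde g_i(z)+\varphi H^i(z)$ up to an error that tends to zero uniformly with $\delta$. So all Hessians can be kept between $\frac12I$ and $(\kappa+2)I$, and the third derivatives are bounded.

The method with exact Hessians now reproduces every run up to iteration $k$, and the minimizer is still $0$. Multiplying the functions by $2$ leaves the iterates unchanged. Since $2\kappa'+4$ is at most the original $\kappa$, (ii) follows. \qed

\end{document}
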